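# The Price of Gaussian Noise in Learning Sparse Linear Latent Hierarchical Causal Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much Gaussian noise can be tolerated when a linear latent hierarchy is learned without pure children or similar structural conditions. We work at the population level with generic parameters. The input is the exact covariance matrix of the measured variables, together with the directions of the non-Gaussian latent noise terms. Suppose that every non-Gaussian latent variable has at most $\Delta$ children, and that at most $m$ edges leave Gaussian latent variables. We give a randomized algorithm that returns an algebraically equivalent hierarchy in time $n^{O(\Delta(m+1))}$, where $n$ is the problem size. For every fixed $\Delta\ge3$, the exponent is optimal up to a constant factor: under the randomized Exponential Time Hypothesis, no algorithm runs in time $f(m)\,n^{o(m)}$. This holds even if only one latent variable is Gaussian, and even if the output may be any graph with the correct covariance rank constraints. In particular, a single Gaussian noise term makes the problem NP-hard under randomized reductions when its variable may have many children.

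## 1 Introduction

Many causal questions concern variables that are never measured. When some of these act on the data only through other latent variables, the causal graph is a latent hierarchy. Methods that recover such a graph in linear models rely on two kinds of assumption.

The first kind is structural. Tetrad and rank methods work under any noise distribution. They need a pure measurement model [Silva *et al.*, 2006], a tree [Choi *et al.*, 2011], or enough pure children for each group of latent variables [Huang *et al.*, 2022; Dong *et al.*, 2024]. Without such conditions, a fitting graph of least dimension is still algebraically equivalent to the truth, but this principle calls for an exhaustive search [Ng *et al.*, 2024; Dong *et al.*, 2026].

The second kind is distributional. If all noise terms are non-Gaussian, generalized independent noise (GIN) conditions orient edges between latent variables [Xie *et al.*, 2020; 2022]. Overcomplete independent component analysis (ICA) then identifies the whole mixing matrix. On this basis, [Adams *et al.*, 2021] gave exact identifiability conditions. [Dai *et al.*, 2026] characterized equivalence and gave a discovery algorithm with no structural assumption, even allowing cycles.

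Partially Gaussian data lie between these cases. [Hoyer *et al.*, 2008] treated them without latent variables, and [Wang and Seigal, 2024] studied the identifiability of overcomplete ICA with one Gaussian source. [Chen *et al.*, 2023] treated latent hierarchies by combining tetrad and GIN conditions. Their method allows triangles and needs only some noise terms to be non-Gaussian. However, every latent variable must have a set of children that splits into three parts independent given that variable.

This leaves two questions. (1) Can a partially Gaussian hierarchy be learned efficiently once that requirement is dropped? (2) What does the Gaussian part cost? We answer both for generic parameters and exact population input, when each non-Gaussian latent variable has at most $\Delta$ children. The cost is governed by the number $m$ of edges that leave Gaussian latent variables.

- We give an algorithm that returns an algebraically equivalent hierarchy in time $n^{O(\Delta(m+1))}$ (Theorem 1). It does not restrict depth, in-degrees, triangles, impure children or the number of non-Gaussian latent variables.
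- We prove that for $\Delta=3$, time $f(m)\,n^{o(m)}$ is impossible under the randomized Exponential Time Hypothesis (ETH), and that unrestricted $m$ gives NP-hardness under randomized reductions (Theorem 2). One Gaussian noise term suffices, although classical ICA tolerates one [Comon, 1994].
- We prove that, with one Gaussian latent variable of unrestricted degree, it is coNP-hard to decide whether a given descendant of that variable is identifiable (Theorem 3).

Earlier hardness results concern optimal Bayesian networks [Chickering *et al.*, 2004], parameter identification in a known graph [Barber *et al.*, 2022; Dörfler *et al.*, 2024], and background knowledge [Wang and Zhou, 2026]. Our lower bound assumes generic parameters and places no optimality requirement on the output. It contrasts with the polynomial-time recovery of sparse ancestral graphs from conditional independences [Claassen *et al.*, 2013].

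## 2 Problem Statement

### 2.1 Linear Latent Hierarchical Model

**Definition 1** (Linear Latent Hierarchical Model, LHM). *An LHM is a directed acyclic graph (DAG) $\mathcal G$ on measured variables $\mathbf X$ and latent variables $\mathbf L$, in which measured variables have no children and every latent variable has at least two. The variables satisfy*
$$V_c=\sum_{v\in Pa(c)}b_{cv}V_v+\varepsilon_c,$$
*where the noise terms are independent, with mean zero and finite variances $\omega_c>0$. The graph includes a partition $\mathbf L=\mathbf N\cup\mathbf H$ into latent variables with non-Gaussian and Gaussian noise. The noise of measured variables is arbitrary.*

Requiring two children is a normalization. A latent variable with fewer can be deleted or merged into its child without changing the law of $\mathbf X$.

Solving the equations gives $\mathbf X=\sum_v a_v\varepsilon_v$, where
$$a_x=e_x\quad(x\in\mathbf X),\qquad a_v=\sum_{c\in Ch(v)}b_{cv}a_c\quad(v\in\mathbf L).$$
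Here $e_x$ is a unit vector. We call $a_v$ the *column* of $v$, and write $\langle S\rangle$ for the span of the columns of a set $S$.

**Condition 1** (Sparsity Condition). *Every $v\in\mathbf N$ has at most $\Delta$ children, and $\sum_{h\in\mathbf H}|Ch(h)|\le m$.*

We put $n=|\mathbf X|+|\mathbf N|+m$ and assume $2\le\Delta\le n$.

### 2.2 What Is Observed and What Is Learned

**Definition 2** (Signature). *The signature of an LHM with given parameters consists of the covariance matrix $\Sigma=\sum_v\omega_va_va_v^\top$ and the columns $(a_v)_{v\in\mathbf N}$.*

For generic parameters, no two columns are proportional. The law of $\mathbf X$ then determines the signature, up to the order and scale of the columns [Kagan *et al.*, 1973; Eriksson and Koivunen, 2004].

Conversely, models with the same signature can have the same law. In both models, give each $v\in\mathbf N$ the same small uniform noise plus an independent Gaussian that supplies the remaining variance, and make all other noise Gaussian. The two laws then coincide.

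**Definition 3** (Equivalence). *Let $\mathcal V(\mathcal G)$ be the complex Zariski closure of the set of signatures of $\mathcal G$. Two LHMs with the same $\mathbf X$ and $\mathbf N$ are (algebraically) equivalent if they have the same $\mathcal V$.*

This extends the algebraic equivalence of [van Ommen and Mooij, 2017]. Equivalent graphs impose the same equality constraints, including all tetrad and rank constraints. Inequality constraints are ignored.

**Definition 4** (Generic Learner). *A randomized algorithm is a generic learner for a class of LHMs if the following holds for some constant $c$. Every $\mathcal G$ in the class has a nonzero polynomial $f_{\mathcal G}$ in its parameters, of degree at most $2^{n^c}$. Whenever $f_{\mathcal G}\neq0$, the algorithm outputs a graph equivalent to $\mathcal G$ with probability at least $2/3$. Its input is $\Delta$, $m$, $\Sigma$ and nonzero multiples $d_v$ of the columns $a_v$, $v\in\mathbf N$, given as rational numbers.*

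The degree bound prevents $f_{\mathcal G}$ from vanishing on every input of moderate length. All running times suppress a fixed polynomial in the bit length of the input.

**Goal.** *Determine the running time of the best generic learner under Condition 1.*

## 3 Algorithm for Estimating LHM

The input does not show the columns of the Gaussian latent variables, or how many there are. Step I lists the ways in which they can be placed. Step II builds a graph from each placement, and Step III selects one of these graphs. All proofs are in the Appendix.

**Algorithm 1** (Discovery in a partially Gaussian LHM)

1. List all templates and their patterns (Step I).
2. Run Algorithm 2 on each. Call the graphs it returns *candidates* (Step II).
3. Output a candidate with the least $\dim\mathcal V$. Break ties by fewest latent variables, then by fewest edges (Step III).

### 3.1 Step I: Place the Gaussian Latent Variables

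A *template* is a list of Gaussian latent variables $h_1,\dots,h_g$ with sets
$$Ch(h_i)\subseteq\mathbf X\cup\mathbf N\cup\{h_1,\dots,h_{i-1}\},$$
each of size at least two and of total size at most $m$. The list may be empty.

Use $d_v$ as the column of $v\in\mathbf N$, and put unknown coefficients $\theta$ on the template edges. This defines columns $a_{h_i}(\theta)$. Let $R(\theta,\tau)$ be the squared Frobenius distance of
$$\Sigma-\sum_i\tau_i\,a_{h_i}(\theta)a_{h_i}(\theta)^\top$$
from the linear span of the matrices $e_xe_x^\top$ and $d_vd_v^\top$. It is a polynomial.

**Definition 5** (Pattern). *Take a real point $(\theta,\tau)$ at which $R=0$ and the columns are pairwise linearly independent. Its pattern records which sets of at most $\Delta+1$ columns are linearly dependent.*

The variances of all variables outside $\mathbf H$ have been eliminated linearly, so at most $2m$ unknowns remain.

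**Proposition 1** (Listing Patterns). *All templates and their patterns can be listed in time $n^{O(\Delta(m+1))}$.*

**Example 1.** Let $h\to x_1,x_2,x_3$ be Gaussian, with non-Gaussian parents $u\to h,x_1$ and $v\to h,x_2$. The sets $\{h,u,x_1\}$ and $\{h,v,x_2\}$ are both dependent exactly when $a_h(\theta)\in\langle u,x_1\rangle\cap\langle v,x_2\rangle$. This intersection is the line through the true column of $h$.

### 3.2 Step II: Peel the Hierarchy from the Top

Fix a template and a pattern. Let $U$ be the set of latent variables not yet removed.

**Definition 6** (Admissible Pair). *A pair $(v,S)$ with $v\in U$ and $S\subseteq(\mathbf X\cup U)\setminus\{v\}$ is admissible if:*

1. *$v$ is not a template child of a Gaussian member of $U$.*
2. *If $v$ is Gaussian, then $S$ is its template set of children. Otherwise, $S$ has at most $\Delta$ members, their columns are independent, and $a_v\in\langle S\rangle$.*
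3. *Every $S'\subseteq(\mathbf X\cup U)\setminus\{v\}$ with $|S'|\le\Delta$ and $a_v\in\langle S'\rangle$ satisfies $\langle S\rangle\subseteq\langle S'\rangle$.*

The pattern decides all of these tests, even when a Gaussian variable has more than $\Delta$ children.

**Algorithm 2** (Peel)

1. Set $U=\mathbf N\cup\{h_1,\dots,h_g\}$.
2. While $U\ne\varnothing$, choose any admissible pair $(v,S)$, make $S$ the children of $v$, and remove $v$ from $U$. If there is no admissible pair, fail.
3. Return the graph.

The removed variable need not be a root of the true graph.

**Example 2.** Let $u,v$ be non-Gaussian, with $u\to v,x_1$ and $v\to x_1,x_2,x_3$, and let $\Delta=3$. The pair $(v,\{u,x_1\})$ is admissible. Choosing it exchanges the roles of $u$ and $v$ in the triangle, which gives an equivalent graph.

The key fact is that no admissible choice ever has to be undone. Put $\kappa(\mathcal G)=\sum_{v\in\mathbf L}\dim\langle Ch(v)\rangle$.

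**Proposition 2** (Safe Peeling). *Suppose $\mathcal G$ satisfies Condition 1 and has generic parameters. Some template has the pattern of the true columns. On that input, Algorithm 2 succeeds whatever choices it makes, and returns a graph $\mathcal G^*$ with $\kappa(\mathcal G)$ edges.*

### 3.3 Step III: Select a Candidate

A wrong template can fit the input by being too flexible. We exclude such candidates by the least-dimension principle of [Ng *et al.*, 2024; Dong *et al.*, 2026], also used by [Asiaee *et al.*, 2026]. Steps I and II reduce the search to a short list.

**Proposition 3** (Candidates). *Under the assumptions of Proposition 2, every candidate $\mathcal G'$ satisfies $\mathcal V(\mathcal G)\subseteq\mathcal V(\mathcal G')$. Moreover, $\mathcal V(\mathcal G^*)=\mathcal V(\mathcal G)$.*

## 4 Theoretical Results

### 4.1 Learning with Few Gaussian Edges

**Theorem 1** (Upper Bound). *Algorithm 1 is a generic learner for the LHMs that satisfy Condition 1. It runs in time $n^{O(\Delta(m+1))}$, and its output satisfies Condition 1.*

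For $m=0$, this is an acyclic, bounded-degree counterpart of the algorithm of [Dai *et al.*, 2026]. The new case is $m>0$. The algorithm also recovers the graph itself whenever minimality makes the graph identifiable.

**Corollary 1** (Exact Recovery). *Order graphs by their number of latent variables, and then by their number of edges. Suppose that $\mathcal G$ satisfies Condition 1, and that every equivalent graph which satisfies Condition 1 and is no larger equals $\mathcal G$ up to renaming latent variables. For generic parameters, Algorithm 1 then returns $\mathcal G$ up to renaming, with probability at least $2/3$.*

### 4.2 The Exponent Cannot Be Improved

Randomized ETH states that no bounded-error randomized algorithm solves 3-SAT in time subexponential in the number of variables.

**Theorem 2** (Lower Bound). *Let $\Delta=3$, and consider either of the following classes of LHMs satisfying Condition 1:*

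- *(a) those with exactly one Gaussian latent variable;*
- *(b) those in which every Gaussian latent variable has two children.*

*Neither class has a polynomial-time generic learner for unrestricted $m$, unless $\mathrm{NP}=\mathrm{RP}$. Under randomized ETH, neither has a generic learner with running time $f(m)\,n^{o(m)}$ for a computable $f$.*

*Both statements remain true if the learner may output any DAG, with any number of latent variables, in which every submatrix of $\Sigma$ has the correct generic rank.*

We reduce from Multicolored Clique. An instance is a graph $J$ on vertices $(j,i)$, divided into $k\ge2$ classes $j$ of size $q\ge2$. A *clique* means $k$ pairwise adjacent vertices, one from each class.

**Measured variables.** Let
$$T_j=\{t_{j,1},\dots,t_{j,q}\},\qquad O_j=\{o_{j,1},\dots,o_{j,q-1}\},$$
with unions $T$ and $O$. Take a second, primed copy of all these variables, and put
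$$A=T\cup O',\qquad B=T'\cup O.$$
A *conflict* is a pair, both in $T$ or both in $T'$, whose vertices in $J$ are nonadjacent and in different classes.

**Non-Gaussian latent variables.** There are three kinds.

1. A variable $z_{j,l}$ with children $t_{j,l},t_{j,l+1},o_{j,l}$, for each $j$ and each $l<q$. The variables $z'_{j,l}$ are defined likewise in the primed copy.
2. For each $z$ and each $t'\in T'$, a variable with children $z,t'$. For each $z'$ and each $t\in T$, a variable with children $z',t$.
3. For each pair within $A$ or within $B$ that is not a conflict, a variable with this pair as its children.

**Gaussian latent variables.** Given a clique $K$, define $\mathcal G_K$ in one of two ways.

- For class (a), add one Gaussian variable $h$ whose children are the copies of $K$ in $T$ and $T'$. Then $m=2k$.
- For class (b), add a Gaussian root $h$ with two children. These are the roots of binary trees of Gaussian variables, whose leaves are the copies of $K$ in $T$ and in $T'$, respectively. Then $m=4k-2$.

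If $h$ were non-Gaussian, its column would reveal $K$. Since it is Gaussian, the other latent variables can hide its children.

**Proposition 4** (The Signature Hides the Clique). *All graphs $\mathcal G_K$, in both versions, have the same variety $\mathcal V_J$. For each constant $c$, a randomized polynomial-time procedure computes a rational point $s$ from $J$ alone, with the following property. Fix a graph $\mathcal G_K$ and a nonzero polynomial $f$ of degree at most $2^{n^c}$ in its parameters. With probability at least $0.9$, $s$ is the signature of $\mathcal G_K$ at parameters where $f\ne0$.*

**Proposition 5** (Every Correct Graph Reveals a Clique). *Let $\mathcal G'$ be any DAG containing $\mathbf X$ in which the submatrices of $\Sigma$ have the same generic ranks as on $\mathcal V_J$. Then some vertex has a descendant in every $T_j$, or in every $T'_j$. Any such descendants, one per class, form a clique of $J$.*

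In version (a), no two Gaussian latent variables are adjacent, so the distribution condition of [Chen *et al.*, 2023] holds. That condition alone therefore does not make learning efficient. The construction also limits what a graphical identifiability criterion can achieve.

**Theorem 3** (Hardness of Identifiability). *The following problem is coNP-hard. The input is an LHM with $\Delta=3$ and one Gaussian latent variable $h$, together with a measured child $x$ of $h$. The question is whether $x$ descends from the Gaussian latent variable in every equivalent LHM with exactly one such variable.*

## 5 Conclusion

For generic parameters, exact signatures and fixed $\Delta\ge3$, learning a linear latent hierarchy up to algebraic equivalence takes time $n^{\Theta(m+1)}$, where the lower bound assumes randomized ETH. A bounded number of Gaussian edges can therefore be handled in polynomial time without pure children. A single Gaussian variable with many children already makes the problem NP-hard under randomized reductions.

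These results concern the population problem. We do not address estimating the signature from samples, and we report no experiments. Methods based on structural conditions remain preferable when those conditions hold and $m$ is large. It is open whether polynomial time is possible when every Gaussian latent variable has pure children and the non-Gaussian ones are only sparse.

## Appendix: Proofs

### A.1 Generic Parameters

Let $\mathcal W(\mathcal G)$ be the Zariski closure of the set of tuples $(a_v)_{v\in\mathbf L}$. Both $\mathcal V$ and $\mathcal W$ are closures of polynomial images of affine space, so they are irreducible. Allowing negative variances does not change $\mathcal V$.

Both varieties are invariant under rescaling one latent column. To multiply $a_v$ by $\lambda\neq0$, multiply the coefficients leaving $v$ by $\lambda$, divide those entering $v$ by $\lambda$, and divide $\omega_v$ by $\lambda^2$.

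We call the parameters of $\mathcal G$ *generic* if:

- **(G1)** Every set of columns has its maximal rank over all parameters.
- **(G2)** For each LHM $\mathcal G'$ with the same $\mathbf X,\mathbf N$ and at most $n$ vertices, the signature lies in $\mathcal V(\mathcal G')$ only if $\mathcal V(\mathcal G)\subseteq\mathcal V(\mathcal G')$.
- **(G3)** For each LHM $\mathcal G'$ on the vertices of $\mathcal G$, the tuple of columns lies in $\mathcal W(\mathcal G')$ only if $\mathcal W(\mathcal G)\subseteq\mathcal W(\mathcal G')$.

These conditions hold off a hypersurface of degree $2^{O(n^2\log n)}$. Condition (G1) needs at most $2^n$ minors of polynomial degree to be nonzero.

For (G2) and (G3), there are $2^{O(n^2)}$ graphs $\mathcal G'$. Each variety is parametrized by $O(n^2)$ polynomials of degree $O(n)$, so Bézout's inequality bounds its degree by $n^{O(n^2)}$. An irreducible variety is the common zero set of polynomials of at most its degree [Heintz, 1983]. Whenever the stated inclusion fails, choose one such polynomial that does not vanish on the variety of $\mathcal G$, and compose it with the parametrization of $\mathcal G$. The product of all chosen polynomials and minors serves as $f_{\mathcal G}$.

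### A.2 Proof of Proposition 1

There are $n^{O(m)}$ templates. Real vectors are dependent exactly when their Gram determinant vanishes. A pattern is therefore determined by the signs of $R$ and of $n^{O(\Delta)}$ Gram determinants. These polynomials have degree $O(\Delta m)$ in at most $2m$ variables.

All realizable sign vectors of $s$ rational polynomials of degree $d$ in $r$ real variables can be listed in time $s^{r+1}d^{O(r)}$, times a polynomial in the bit length [Basu *et al.*, 2006, Theorem 13.22]. This gives the bound. ∎

### A.3 Proof of Proposition 2

Fix the true columns, with $d_v$ in place of $a_v$ for $v\in\mathbf N$.

A *free presentation* of $U\subseteq\mathbf L$ consists of an order on $\mathbf X\cup U$, with $\mathbf X$ first, and a set $ch(u)$ of earlier vertices for each $u\in U$. The columns of $ch(u)$ must be independent. Their span $F_u$ must contain $a_u$ and satisfy:

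**(P)** If $S$ consists of vertices earlier than $u$ and $a_u\in\langle S\rangle$, then $F_u\subseteq\langle S\rangle$.

In matroid language, $u$ is added by a principal extension [Oxley, 2011]. The *cost* of the presentation is $\sum_u\dim F_u$. It is *compatible* with a template if Gaussian vertices have their template children and all other vertices have at most $\Delta$ children.

**The true graph gives a free presentation.** Order $\mathcal G$ with $\mathbf X$ first and children before parents. Let $ch(u)\subseteq Ch(u)$ index a basis of $\langle Ch(u)\rangle$.

To prove (P), let $S$ be earlier than $u$ with $a_u\in\langle S\rangle$. Vary only the coefficients leaving $u$. The columns of $S$ stay fixed, and by (G1) the rank of $S\cup\{u\}$ cannot increase. Meanwhile $a_u$ sweeps out $F_u$. Hence $F_u\subseteq\langle S\rangle$.

By induction along the order, the columns are pairwise independent and $\dim F_u\ge2$. Indeed, $u$ has two children with independent columns, so (P) prevents $a_u$ from lying in the span of one earlier column.

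The Gaussian vertices with the sets $ch(h)$ thus form a template. Its true coefficients and the true Gaussian variances give $R=0$. So the true pattern is listed, and $\mathbf L$ has a compatible free presentation of cost $\kappa(\mathcal G)$.

In any free presentation, put $C_u=\{u\}\cup ch(u)$. By (P), every coefficient expressing $a_u$ in terms of $ch(u)$ is nonzero. Hence deleting any one member of $C_u$ leaves a basis of $F_u$.

**Lemma 1.** *In a free presentation of $U$, let $v\in U$ and $S\subseteq(\mathbf X\cup U)\setminus\{v\}$ satisfy $a_v\in\langle S\rangle$. Then some $u\in U$ has $v\in C_u$ and $F_u\subseteq\langle S\rangle$.*

*Proof.* Let $r_u$ be the linear relation supported on $C_u$. We claim that every relation $r$ among columns lying in $\langle S\rangle$ is a combination of relations $r_u$ with $F_u\subseteq\langle S\rangle$.

The last vertex $u$ in the support of $r$ is latent, because the $e_x$ are independent. By (P), $F_u\subseteq\langle S\rangle$. Subtracting a multiple of $r_u$ leaves a relation of the same kind whose support ends earlier, and induction proves the claim.

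Apply the claim to a relation expressing $a_v$ in terms of $S$. One of the $r_u$ used must involve $v$. ∎

**Lemma 2** (Exchange). *Suppose $U\neq\varnothing$ has a compatible free presentation of cost $\kappa$. Then an admissible pair exists. For every admissible pair $(v,S)$, the set $U\setminus\{v\}$ has a compatible free presentation of cost $\kappa-|S|$.*

*Proof.* By (P), the last vertex and its children form an admissible pair.

Now let $(v,S)$ be any admissible pair, and put $F=\langle S\rangle$, so $\dim F=|S|$. All parents of $v$ in the presentation are non-Gaussian. We have
$$F\subseteq F_i\quad\text{whenever }v\in C_i.\tag{1}$$
If $i=v$ is Gaussian, this is an equality. Otherwise, apply part 3 of Definition 6 to $C_i\setminus\{v\}$, which has at most $\Delta$ members.

Combining (1) with Lemma 1 gives, for sets $S'\subseteq(\mathbf X\cup U)\setminus\{v\}$ of any size,
$$a_v\in\langle S'\rangle\ \Longrightarrow\ F\subseteq\langle S'\rangle.\tag{2}$$
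Applying Lemma 1 to $S$ and using (1) also gives a vertex $u$ with $v\in C_u$ and $F_u=F$.

*Case 1: $F_v=F$.* Delete $v$. For each parent $i$ of $v$, replace $v$ in $ch(i)$ by a child of $v$ whose column is outside $\langle ch(i)\setminus\{v\}\rangle$. Such a child exists because $a_v$ is outside that span. By (1), the new set is again a basis of $F_i$. Property (P) is inherited, and the cost falls by $\dim F$.

*Case 2: $F_v\ne F$.* Then $v$ is non-Gaussian and $u$ is a parent of $v$. Delete $v$, move $u$ to the position of $v$, and give $u$ the children $ch(v)$. This is allowed because $a_u\in F\subseteq F_v$. Below, "before" and "after" refer to the old order.

For every other parent $i$ of $v$, replace $v$ in $ch(i)$ by a member of $C_u\setminus\{v\}$ whose column is outside $E_i=\langle ch(i)\setminus\{v\}\rangle$.

- If $i$ is after $u$, such a member exists because $C_u\setminus\{v\}$ spans $a_v$.
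- If $i$ is before $u$, take $u$ itself. If $a_u$ were in $E_i$, then (P) would give $a_v\in F_u\subseteq E_i$, which is false.

In both cases the replacement precedes $i$ in the new order and lies in $F\subseteq F_i$. So $F_i$ is unchanged.

It remains to check (P). Vertices before $v$ or after $u$ have gained no predecessors.

For $u$, let $S'$ be before $v$ with $a_u\in\langle S'\rangle$. The old (P) for $u$ gives $a_v\in\langle S'\rangle$. The old (P) for $v$ then gives $F_v\subseteq\langle S'\rangle$, as required.

Finally, let $j$ lie between $v$ and $u$. Suppose $a_j\in E=\langle S_0\cup\{u\}\rangle$, where $S_0$ is before $j$ and omits $v$. If $a_j\in\langle S_0\rangle$, the old (P) applies. Otherwise $a_u\notin\langle S_0\rangle$ and $E=\langle S_0\cup\{j\}\rangle$. The old (P) for $u$ gives $a_v\in E$. By (2), $a_v\notin\langle S_0\rangle$, since $a_u\in F$ is not in that span. Therefore $E=\langle S_0\cup\{v\}\rangle$, and the old (P) for $j$ gives $F_j\subseteq E$.

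The spaces of the new presentation are the old ones with one copy of $F$ removed, so the cost falls by $\dim F$. In both cases only non-Gaussian vertices changed children, and each still has at most $\Delta$. ∎

Repeated use of Lemma 2 shows that Algorithm 2 never fails, and that the sizes of its sets $S$ add up to $\kappa(\mathcal G)$. This proves Proposition 2. ∎

### A.4 Proofs of Proposition 3, Theorem 1 and Corollary 1

Consider any candidate $\mathcal G'$ and a real point that realizes its pattern. The children of each vertex are measured or are removed later, so $\mathcal G'$ is acyclic. Pairwise independence gives every latent variable at least two children, and Condition 1 holds by construction.

Each latent column is a combination of the columns of its children, so $\mathcal G'$ realizes all the columns. Since $R=0$, it also realizes $\Sigma$ with real, possibly negative, variances. By scale invariance, the true signature lies in $\mathcal V(\mathcal G')$. Then (G2) gives $\mathcal V(\mathcal G)\subseteq\mathcal V(\mathcal G')$.

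The graph $\mathcal G^*$ realizes the true columns, so (G3) gives $\mathcal W(\mathcal G)\subseteq\mathcal W(\mathcal G^*)$. It has $\kappa(\mathcal G)$ edges, so $\dim\mathcal W(\mathcal G^*)\le\kappa(\mathcal G)$.

The subgraph of $\mathcal G$ with children $ch(u)$ also has $\kappa(\mathcal G)$ edges. Near the true columns, each $ch(u)$ is independent, so the columns determine all its coefficients. Hence $\dim\mathcal W(\mathcal G)\ge\kappa(\mathcal G)$, and irreducibility gives $\mathcal W(\mathcal G^*)=\mathcal W(\mathcal G)$.

The signature is a polynomial function of the columns and the variances, so $\mathcal W$ and the partition of $\mathbf L$ determine $\mathcal V$. This proves Proposition 3.

By irreducibility, every candidate of least dimension has variety $\mathcal V(\mathcal G)$. The dimension of a candidate is the generic rank of the Jacobian of its signature map. Evaluate each Jacobian at random integers with polynomially many bits. By the Schwartz–Zippel lemma, all these ranks are correct with probability at least $2/3$. Each run of Algorithm 2 takes time $n^{O(\Delta)}$, so Proposition 1 gives Theorem 1.

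The output is no larger than $\mathcal G^*$, which is no larger than $\mathcal G$. This gives Corollary 1. ∎

### A.5 Proof of Proposition 4

Write $x\odot y=xy^\top+yx^\top$. Let $\beta$ collect the coefficients on edges leaving $\mathbf N$. These determine the columns of $\mathbf N$, independently of $K$. Introduce further coordinates $\alpha_j,\alpha'_j$ and $\nu_v$, and put
$$y=\sum_j\alpha_je_{t_{j,1}},\qquad y'=\sum_j\alpha'_je_{t'_{j,1}},$$
$$\Sigma=\sum_{v\in\mathbf X\cup\mathbf N}\nu_va_va_v^\top+y\odot y'.\tag{3}$$
Let $\Psi(\beta,\alpha,\alpha',\nu)$ be the resulting signature, and let $\mathcal V_J$ be the closure of the image of $\Psi$. We show that $\Psi$ parametrizes every $\mathcal G_K$. Assume that all entries of $\beta$ are nonzero.

**Matrices absorbed by the variances.** Let $\mathcal U$ be the span of the matrices $a_va_v^\top$, $v\in\mathbf X\cup\mathbf N$. If $v\in\mathbf N$ has two children $c_1,c_2\in\mathbf X\cup\mathbf N$, with coefficients $b_1,b_2$, then
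$$a_{c_1}\odot a_{c_2}=\frac{a_va_v^\top-b_1^2a_{c_1}a_{c_1}^\top-b_2^2a_{c_2}a_{c_2}^\top}{b_1b_2}\in\mathcal U.\tag{4}$$
Thus $\mathcal U$ contains $e_x\odot e_{\bar x}$ for every non-conflict pair $x,\bar x$ within $A$ or within $B$.

Let
$$\zeta_{j,l}=\beta_{j,l}e_{t_{j,l}}+\bar\beta_{j,l}e_{t_{j,l+1}}$$
be the part of $a_{z_{j,l}}$ on $T$, and define $\zeta'_{j,l}$ similarly. For $t'\in T'$, identity (4) puts both $a_{z_{j,l}}\odot e_{t'}$ and $e_{o_{j,l}}\odot e_{t'}$ in $\mathcal U$. Hence $\zeta_{j,l}\odot e_{t'}\in\mathcal U$. Symmetrically, $e_t\odot\zeta'_{j,l}\in\mathcal U$ for $t\in T$.

**Moving to the clique.** Let $K=\{(j,i_j)\}$, and set
$$\rho_j=\prod_{l<i_j}\bigl(-\bar\beta_{j,l}/\beta_{j,l}\bigr),\qquad w=\sum_j\alpha_j\rho_je_{t_{j,i_j}}.$$
Define $w'$ likewise. By telescoping, $y-w$ is a combination of the $\zeta_{j,l}$, and $y'-w'$ is a combination of the $\zeta'_{j,l}$.

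Let $\gamma$ collect the Gaussian variances and the coefficients between Gaussian variables, all nonzero. Choose the $2k$ remaining coefficients, on the edges into the two copies of $K$, so that $a_h=w+w'/\omega_h$.

Let $\Gamma=\sum_{u\in\mathbf H}\omega_ua_ua_u^\top$. Only $h$ has descendants in both copies. Therefore $\Gamma-w\odot w'$ is supported on the diagonal and on pairs within one copy of $K$. Since $K$ is a clique, this matrix lies in $\mathcal U$. Also,
$$y\odot y'-w\odot w'=(y-w)\odot y'+w\odot(y'-w')\in\mathcal U.$$
Consequently,
$$y\odot y'-\Gamma=\sum_{v\in\mathbf X\cup\mathbf N}\delta_va_va_v^\top.$$
The formulas above give each $\delta_v$ as a sum of polynomially many Laurent monomials in $(\beta,\alpha,\alpha',\gamma)$, of polynomial degree and with bounded coefficients.

Set $\omega_v=\nu_v+\delta_v$. This defines a map $\Theta$ from $(\beta,\alpha,\alpha',\gamma,\nu)$ to the parameters of $\mathcal G_K$, and the resulting signature is $\Psi$. The map $\Theta$ reaches every parameter vector with nonzero entries: solve first for $\alpha,\alpha'$ and then for $\nu$. Hence $\mathcal V(\mathcal G_K)=\mathcal V_J$.

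**Sampling.** If $\beta,\alpha,\alpha',\gamma$ have entries in $[1,2]$, then $|\delta_v|\le\Lambda-1$ for a number $\Lambda=2^{\mathrm{poly}(n)}$ that does not depend on $K$. Draw the entries of $\beta,\alpha,\alpha'$ independently from a grid of $M$ points in $[1,2]$. Draw those of $\nu$ from a grid of $M$ points in $[\Lambda,2\Lambda]$. Output $s=\Psi$.

For the analysis, draw $\gamma$ from the first grid as well. This does not affect $s$, and all variances given by $\Theta$ are positive. The function $f\circ\Theta$ is a nonzero Laurent polynomial. After clearing denominators, its degree is at most $2^{n^c}\mathrm{poly}(n)$. If $M$ is ten times this bound, the Schwartz–Zippel lemma gives $f\circ\Theta\ne0$ with probability at least $0.9$. ∎

### A.6 Proof of Proposition 5

**Ranks on $\mathcal V_J$.** Let $Z$ be the matrix with columns $\zeta_{j,l}$. It is block diagonal, with bidiagonal blocks $Z_j$ of size $q\times(q-1)$. Generically, $Z_j$ has rank $q-1$ and its left null vector has no zero entry. Define $Z'$ likewise.

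By (3), with rows $(T,O')$ and columns $(T',O)$,
$$\Sigma_{A,B}=\begin{pmatrix}yy'^\top+ZP+QZ'^\top& ZD\\ D'Z'^\top&0\end{pmatrix}.$$
Here $P$ and $Q$ come from the latent variables of the second kind, and $D,D'$ are generically nonsingular diagonal matrices. Latent variables of the third kind do not contribute to this block.

Row and column operations remove $ZP$ and $QZ'^\top$. The unit vector of $t_{j,1}$ is outside the column space of $Z_j$, and likewise in the primed copy. We obtain the following generic facts.

- **(R1)** $\operatorname{rank}\Sigma_{A,B}=2k(q-1)+1$.
- **(R2)** $\Sigma_{T_j,O_j}$ and $\Sigma_{O'_j,T'_j}$ have rank $q-1$.
- **(R3)** $\Sigma_{T_j\cup O'_l,\;T'_l\cup O_j}$ has rank $2q-1$ for all $j,l$.
- **(R4)** $\Sigma_{O',O}=0$. For $l\ne j$, $\Sigma_{T_j,O_l}=0$ and $\Sigma_{O'_l,T'_j}=0$.
- **(R5)** Every conflict has covariance zero, because no term of (3) contributes to it.

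**Trek separation.** Form a network from a left copy of $\mathcal G'$ with reversed edges and a right copy of $\mathcal G'$. Join the left copy of each vertex to its right copy by a directed edge. A *trek* from $I$ to $I'$ is a directed path from the left copy of $I$ to the right copy of $I'$. The generic rank of $\Sigma_{I,I'}$ equals the least number of nodes that meet all such treks [Sullivant *et al.*, 2010, Theorem 2.8].

By (R1), some set $\mathcal C$ of $2k(q-1)+1$ nodes meets all treks from $A$ to $B$. Let $\mathcal C_j$ consist of its nodes on treks from $T_j$ to $O_j$. Let $\mathcal C'_j$ consist of its nodes on treks from $O'_j$ to $T'_j$. By (R2), each of these $2k$ sets has at least $q-1$ nodes.

Splicing paths and using (R4) gives two facts.

- A node of $\mathcal C_l$ cannot be reached from $O'$, or from $T_j$ with $j\ne l$.
- A node of $\mathcal C'_l$ cannot reach $O$, or $T'_j$ with $j\ne l$.

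So the $2k$ sets are pairwise disjoint. Let $\mathcal C_0$ be the rest of $\mathcal C$. The same facts show that a trek from $T_j\cup O'_l$ to $T'_l\cup O_j$ can meet $\mathcal C$ only in $\mathcal C_j\cup\mathcal C'_l\cup\mathcal C_0$. By (R3),
$$|\mathcal C_j|+|\mathcal C'_l|+|\mathcal C_0|\ge2q-1\quad\text{for all }j,l.$$

If $\mathcal C_0$ were empty, at most one of the $2k$ sets would have more than $q-1$ nodes. Since $k\ge2$, some choice of $j,l$ would violate this inequality. Therefore $\mathcal C_0$ is a single node $c$, and all $2k$ sets have exactly $q-1$ nodes.

For each $j$, (R3) now gives a trek from $T_j\cup O'_j$ to $T'_j\cup O_j$ that avoids $\mathcal C_j\cup\mathcal C'_j$. This trek passes through $c$. By the definition of $\mathcal C_0$, it runs neither from $T_j$ to $O_j$ nor from $O'_j$ to $T'_j$. By (R4), it does not run from $O'_j$ to $O_j$. So it runs from $T_j$ to $T'_j$.

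If $c$ is a left copy, its vertex has a descendant in every $T_j$. If $c$ is a right copy, its vertex has a descendant in every $T'_j$. Here a vertex counts as its own descendant. Any two descendants of one vertex are joined by a trek, so by (R5) they are not a conflict. One descendant per class therefore gives a clique. ∎

### A.7 Proofs of Theorems 2 and 3

*Theorem 2.* Given $J$, compute $s$ by Proposition 4 and run the learner on it, stopping at its time bound. Search the output for a vertex as in Proposition 5. Accept only if a clique is found and verified.

If $J$ has a clique $K$, then with probability at least $0.9$ the input is a signature of $\mathcal G_K$ off the learner's exceptional set. We therefore accept with probability at least $0.6$. If $J$ has no clique, we never accept.

The construction has $n=O(k^2q^2)$, $m=O(k)$ and polynomial bit length. Multicolored Clique is NP-hard, so a polynomial-time learner gives $\mathrm{NP}=\mathrm{RP}$.

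A learner with running time $f(m)\,n^{o(m)}$ solves Multicolored Clique in randomized time $f'(k)(kq)^{o(k)}$. The standard deterministic reduction turns such an algorithm into a subexponential algorithm for 3-SAT [Chen *et al.*, 2006; Cygan *et al.*, 2015, Chapter 14]. This contradicts randomized ETH. ∎

*Theorem 3.* Given an instance $J_0$, add one new vertex to each class. Join the new vertices to each other and to nothing else. Call the resulting graph $J$ and the new clique $K$. Take version (a) of $\mathcal G_K$, and let $x$ be the member of $K$ in $T_1$.

If $J_0$ has a clique $K_0$, then $\mathcal G_{K_0}$ is equivalent to $\mathcal G_K$ by Proposition 4. In that graph, $x$ does not descend from the Gaussian variable.

Otherwise, $K$ is the only clique of $J$. Let $\mathcal G'$ be an equivalent LHM with one Gaussian latent variable $h'$. The values of $\Psi$ at complex points with nonzero coordinates contain a Zariski-open dense subset of $\mathcal V_J$. So some signature of $\mathcal G'$ is such a value.

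At that signature, let $\phi_j$ and $\phi'_j$ be nonzero left null vectors of $Z_j$ and $Z'_j$, extended by zeros to $\mathbf X$. Inspecting the construction gives
$$(\phi_j^\top a_v)(\phi_j'^\top a_v)=0\qquad\text{for every }v\in\mathbf X\cup\mathbf N.$$
By (3), $\phi_j^\top\Sigma\,\phi'_j=(\phi_j^\top y)(\phi_j'^\top y')\ne0$. In $\mathcal G'$, only $h'$ can contribute to this quantity. Hence $h'$ has a descendant in every $T_j$. By (R5), these descendants form a clique, which must be $K$. Thus $x$ descends from $h'$.

The answer to the identifiability question is therefore "yes" exactly when $J_0$ has no clique. ∎
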